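\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}

\title{\bf Total Variation Distance for Product Distributions:\\
Tight Streaming Bounds and an $\eps^{-2/5}$ Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, the memory needed to $\eps$-approximate the total variation distance between two products of $n$ Bernoulli distributions whose parameters, of logarithmic length, arrive in a stream.
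With a constant number of passes it is $\min\{n,\eps^{-2/5}\}$ if both randomness and a second pass are allowed, and $\min\{n,\eps^{-1/2}\}$ otherwise.
The lower bounds are unconditional.
The matching algorithms also give randomized and deterministic relative approximation schemes whose running times grow as $\eps^{-2/5}$ and $\eps^{-1/2}$, up to logarithmic factors, where the best earlier dependence was $\eps^{-1}$.
\end{abstract}

\section{Introduction}

The \emph{total variation (TV) distance} of distributions $P$ and $Q$ on a finite set is
\[
\dtv(P,Q)=\frac12\sum_x|P(x)-Q(x)|=1-\sum_x\min(P(x),Q(x)).
\]
Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite{BGM25} proved that evaluating it exactly is $\#\mathsf{P}$-complete for the \emph{Bernoulli products} $P=\bigotimes_{i=1}^n\Bern(p_i)$ and $Q=\bigotimes_{i=1}^n\Bern(q_i)$.
They contrasted this with divergences that tensorize, such as the Hellinger distance, for which a block of coordinates can be replaced by a single number.
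Their reduction needs exponentially small error, so it leaves a quantitative question open.
\begin{quote}
\it
At accuracy $\eps$, how far is TV distance from tensorizing, and how hard can it be to compute?
\end{quote}
We measure the failure of tensorization by memory.
A \emph{streaming algorithm} reads $(p_1,q_1),\dots,(p_n,q_n)$ in order, in one or more passes.
For the Hellinger distance, one pass and polylogarithmic space suffice.
For TV distance, we show that the space needed for either additive or relative error $\eps$ is as follows, up to polylogarithmic factors, when the parameters have $O(\log(n/\eps))$ bits.
\begin{center}
\begin{tabular}{l|cc}
 & one pass & any constant number $\ge2$ of passes\\ \hline
deterministic & $\min\{n,\eps^{-1/2}\}$ & $\min\{n,\eps^{-1/2}\}$\\
randomized & $\min\{n,\eps^{-1/2}\}$ & $\min\{n,\eps^{-2/5}\}$
\end{tabular}
\end{center}

The algorithms behind this table also limit how far the hardness of~\cite{BGM25} can be strengthened.
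They reach relative error $\eps$ in time
\[
\tO\big(\min\{n^{6/5}\eps^{-2/5},\,n\eps^{-1/2}\}\big)\ \text{(randomized)},\qquad
\tO\big(\min\{n^{3/2}\eps^{-1/2},\,n\eps^{-1}\}\big)\ \text{(deterministic)}.
\]
Apart from the factors hidden in $\tO$, these improve on the best earlier bounds, which are $O(n\eps^{-2})$~\cite{ABG26} and $\tO(n^2\eps^{-1})$~\cite{FLL24}, respectively.
We prove that the exponents $2/5$ and $1/2$ are optimal for space and communication.
For running time we prove only that some positive exponent is necessary, assuming the randomized Exponential Time Hypothesis (ETH).

\paragraph{Notation:}
Throughout, $0<\eps<1/2$.
Input probabilities are multiples of $2^{-b}$, and the marginals live on an alphabet $\Sigma$, which is $\{0,1\}$ except in Section~\ref{sec:alg}.
We put $\Lambda:=b+\log_2(n|\Sigma|/\eps)$, and $\tO$ hides factors polynomial in $\Lambda$.
Randomized algorithms and protocols succeed with probability at least $2/3$.
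We write $t_+$ for $\max(t,0)$.

\section{The Hardness of Approximating TV Distance}

\begin{theorem}
\label{thm:lower}
Let $n$ and $1/\eps$ be sufficiently large.
Suppose that Alice holds the first $\lfloor n/2\rfloor$ pairs $(p_i,q_i)$ of two Bernoulli products, Bob holds the others, and Bob must output $\dtv(P,Q)$ with additive error $\eps$.
The following hold already for $b=O(\log n)$.
\begin{enumerate}
\item[(a)] Every randomized protocol communicates $\Omega(\min\{n,\eps^{-2/5}\})$ bits.
\item[(b)] Every one-way randomized protocol, and every deterministic protocol, communicates $\Omega(\min\{n,\eps^{-1/2}\})$ bits.
\end{enumerate}
\end{theorem}

A streaming algorithm with $\tau$ passes and space $S$ gives a protocol with $(2\tau-1)S$ bits, which is one-way if $\tau=1$.
Also, relative error $\eps$ implies additive error $\eps$.
Hence Theorem~\ref{thm:lower} gives all the lower bounds in the table.

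The proof rests on an exact embedding of inner products into TV distance.
Its last step adapts the padding coordinate of~\cite{BGM25}.

\begin{lemma}
\label{lem:embed}
Let $m\ge3$, let $x\in\{0,1\}^m$, and let $y\in\mathbb{Z}_{\ge0}^m$ satisfy $\sum_ky_k\le m$.
There are Bernoulli products $P$ and $Q$, with $2m+1$ coordinates determined by $x$ and $m+1$ determined by $y$, such that
\[
1-\dtv(P,Q)=Z_A(x)\,Z_B(y)\,\big(\alpha(x)+\beta(y)-\kappa\langle x,y\rangle\big).
\]
Here $Z_A,Z_B\in[e^{-2},1]$, the functions $\alpha,\beta$ are bounded by an absolute constant, and $\kappa=\Theta(m^{-3})$ depends only on $m$.
\end{lemma}

\begin{proof}
Let $\theta:=1/(200m)$ and $c_k:=1+4k\theta$ for $0\le k\le m$.
For $1\le k\le m$, let $a_{k,\pm}:=c_k(1\pm x_k\theta)$.
Let $t_1,\dots,t_m$ be a list that contains $y_k$ copies of $c_k$ for each $k\ge1$ and is filled up with copies of $c_0$.
Create the coordinates
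\begin{align*}
(p,q)&=\Big(\frac{r}{2m+r},\frac1{2m+1}\Big)&&\text{for each of the $2m$ numbers } r=2a_{k,\pm}\in[2,2.06],\\
(p,q)&=\Big(\frac{s}{m+s},\frac1{m+1}\Big)&&\text{for each of the $m$ numbers } s=3/t_j\in[2.9,3].
\end{align*}
Call the resulting products $P_0$ and $Q_0$, and note that $Q_0$ depends only on $m$.
For an outcome $z$, let $R(z)$ be the product of the numbers $r$ and $s$ over the coordinates at which $z$ is $1$.
Then $P_0(z)=Z_AZ_BR(z)Q_0(z)$, where
\[
\frac1{Z_A}=\prod_r\Big(1+\frac{r-1}{2m+1}\Big)\in[2,e^2],\qquad
\frac1{Z_B}=\prod_s\Big(1+\frac{s-1}{m+1}\Big)\in[3,e^2].
\]
The lower ends of these ranges use $m\ge3$.
We may therefore append the coordinates $(1,2Z_A)$ and $(1,3Z_B)$.
This defines $P$ and $Q$, and
\[
1-\dtv(P,Q)=\sum_z\min\big(P_0(z),\,6Z_AZ_BQ_0(z)\big)=Z_AZ_B\sum_zQ_0(z)\min(R(z),6).
\]

Say that $z$ has type $(i,j)$ if it has $i$ ones among the $r$-coordinates and $j$ among the $s$-coordinates.
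The types $(0,0),(1,0),(2,0),(0,1)$ have $R<6$, and for each of them $R$ depends on at most one of $x$ and $y$.
All remaining types except $(1,1)$ have $R>6$.
So the types other than $(1,1)$ contribute a bounded function of $x$ plus a bounded function of $y$ to the last sum.

All outcomes of type $(1,1)$ have the same probability $\pi=\Theta(m^{-2})$ under $Q_0$.
They contribute
\[
6\pi\sum_{j=1}^m\sum_{k=1}^m\Big(\min(a_{k,+}/t_j,1)+\min(a_{k,-}/t_j,1)\Big).
\]
If $t_j\ne c_k$, then $|t_j-c_k|\ge4\theta>c_k\theta$.
In that case $a_{k,+}$ and $a_{k,-}$ lie on the same side of $t_j$ as their average $c_k$, so the summand does not depend on $x$.
If $t_j=c_k$, the summand is $2-\theta x_k$.
The contribution is thus a bounded function of $y$ minus $6\pi\theta\langle x,y\rangle$, and we take $\kappa:=6\pi\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m\le n/6$.
Given $x$ and $y$, the players build their own coordinates from Lemma~\ref{lem:embed}, round the parameters to within $m^{-5}$, and pad with coordinates $(1/2,1/2)$.
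Rounding changes the distance by $O(m^{-4})$.
They run the protocol, and Alice also sends her Hamming weight $|x|$ and approximations of $Z_A(x)$ and $\alpha(x)$ to within $m^{-4}$.
This costs $O(\log m)$ extra bits, and Bob learns $\langle x,y\rangle$ with additive error
\[
O(\eps m^3+1/m).
\]
Below, $c>0$ is a sufficiently small constant.

\paragraph{Randomized protocols:}
Take $m=\lfloor\min\{n/6,c\eps^{-2/5}\}\rfloor$ and $y\in\{0,1\}^m$.
Bob learns the Hamming distance $|x|+|y|-2\langle x,y\rangle$ with error less than $\sqrt m$.
Deciding whether this distance is at most $m/2-\sqrt m$ or at least $m/2+\sqrt m$ requires $\Omega(m)$ bits of randomized communication~\cite{CR12}.

\paragraph{One-way protocols:}
Take $m=\lfloor\min\{n/6,c\eps^{-1/2}\}\rfloor$, so that the error is less than $m/16$.
If $y$ is $m$ times the $k$-th unit vector, Bob learns $x_k$.
This is the index problem, which requires $\Omega(m)$ bits of one-way randomized communication~\cite{KNR99}.

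\paragraph{Deterministic protocols:}
Take the same $m$, and let $x$ and $y$ range over a binary code with $2^{\Omega(m)}$ words and minimum distance at least $m/4$.
Bob learns their Hamming distance with error less than $m/8$, and so decides whether $x=y$.
Deterministically, this requires $\Omega(m)$ bits.
\end{proof}

For running time, a variant of the reduction in~\cite{BGM25} that keeps track of the precision gives the following.

\begin{theorem}
\label{thm:time}
Suppose that TV distance between Bernoulli products can be approximated with additive error $\eps$ in randomized time $\poly(n,b)\,\eps^{-c}$.
Then, given integers $a_1,\dots,a_n\in[1,M]$, a target $t$, and $\Delta\in[1/3,2^n]$, the number of $x\in\{0,1\}^n$ with $\langle a,x\rangle=t$ can be estimated to within $\Delta$ in randomized time $\poly(n,\log M)(2^nM/\Delta)^c$.
Under the randomized ETH, $c$ is therefore at least a positive constant.
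\end{theorem}

\begin{proof}
We may assume $0\le t\le nM$.
Let $\theta:=1/(nM+1)$, let $Q$ be uniform, and let $p_i/(1-p_i)=e^{\theta a_i}$.
Then $P(x)/Q(x)=v_{\langle a,x\rangle}$, where $v_j:=e^{\theta j}/Z$ and $Z:=\prod_i(1+e^{\theta a_i})/2\in[1,e]$.
Let $G(v):=\sum_x(P(x)-vQ(x))_+$.
Appending the coordinate $(1,v)$ for $v\le1$ gives TV distance $G(v)$, and appending $(1/v,1)$ for $v>1$ gives $G(v)/v+1-1/v$.
After rounding the parameters to $O(\log(n/\eps))$ bits, a constant number of calls thus yields $G(v_{t-1})$, $G(v_t)$, and $G(v_{t+1})$ to within $O(\eps)$.

The function $G$ is affine between consecutive points $v_j$, which are $\Theta(\theta)$ apart.
Its slope jumps at $v_t$ by $2^{-n}$ times the desired count.
Hence $\eps=\Theta(\Delta\theta2^{-n})$ suffices.
For the last assertion take $\Delta=1/3$.
By the sparsification lemma~\cite{IPZ01} and the textbook reduction from 3-SAT, the randomized ETH implies that Subset Sum with $M=2^{O(n)}$ requires time $2^{\Omega(n)}$.
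\end{proof}

\section{Algorithms That Match the Streaming Bounds}
\label{sec:alg}

\begin{theorem}
\label{thm:upper}
Let $P$ and $Q$ be product distributions over $\Sigma^n$, given by their marginals.
Each of the following suffices to approximate $\dtv(P,Q)$ with relative error $\eps$:
\begin{enumerate}
\item[(a)] deterministic time $\tO(|\Sigma|\min\{n^{3/2}\eps^{-1/2},\,n\eps^{-1}\})$;
\item[(b)] randomized time $\tO(|\Sigma|\min\{n^{6/5}\eps^{-2/5},\,n\eps^{-1/2}\})$;
\item[(c)] one deterministic pass with $\tO(|\Sigma|+\eps^{-1/2})$ bits of space;
\item[(d)] two randomized passes with $\tO(|\Sigma|+\eps^{-2/5})$ bits of space.
\end{enumerate}
\end{theorem}

Together with the option of storing the whole input, (c) and (d) give the upper bounds in the table.

The algorithms multiply blocks of coordinates together and repeatedly compress the result to about $N$ outcomes.
One compression causes an error of order $N^{-2}$.
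If the compression is random, and is adapted to samples from the other coordinates, this error splits into about $N$ independent terms of order $N^{-3}$, which add up to $N^{-5/2}$.

\paragraph{Pairs and scores:}
A \emph{pair} $E=(P,Q)$ consists of two positive distributions on a common finite set.
It is a \emph{$w$-bit pair} if all its probabilities are multiples of $2^{-w}$.
Write $d(E):=\dtv(P,Q)$ and $\rho(E):=\sum_x\sqrt{P(x)Q(x)}$, and take products of pairs componentwise.
Then $\rho$ is multiplicative, $1-d\le\rho\le 1$, and $d(E)\le d(E\otimes F)$.

The \emph{score} of $E$ is the random variable
\[
U_E:=\frac{P(x)-Q(x)}{P(x)+Q(x)},\qquad x\sim\frac{P+Q}2.
\]
It has mean zero, and $d(E)=\Ex|U_E|$.
Conversely, a finitely supported mean-zero law $\mu$ on $(-1,1)$ is the score law of the pair $P(u)=(1+u)\mu(u)$, $Q(u)=(1-u)\mu(u)$.
Since $(1+u)(1+u')-(1-u)(1-u')=2(u+u')$, independent scores satisfy
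\begin{equation}
\label{eq:sum}
d(E\otimes F)=\Ex|U_E+U_F|.
\end{equation}
Moreover,
\begin{equation}
\label{eq:rho}
\rho(E)=\Ex\sqrt{1-U_E^2}\le e^{-\Ex U_E^2/2}\le e^{-d(E)^2/2}.
\end{equation}
For $0\le\lambda\le1$, let $E^\lambda$ be the pair with score $\lambda U_E$.
By convexity, $\Ex|\lambda U_E+y|\le\Ex|U_E+y|$ for all $y$.
Hence $d(E^\lambda\otimes F)\le d(E\otimes F)$.

Let $X$ be a pair with score law $\mu$, and let $N\ge2$ be an integer.
A finite set of \emph{cuts} that includes $-1,0,1$ divides $[-1,1]$ into the cuts themselves and open intervals, called \emph{cells}.
The set is \emph{$N$-fine} for $X$ if every cell $(a,c)\subseteq(0,1)$ of positive mass satisfies
\begin{equation}
\label{eq:fine}
c-a\le c/N\qquad\text{and}\qquad\mu\big((a,c)\big)\le\mu\big([c,1]\big)/N,
\end{equation}
and the mirror image of this condition holds in $(-1,0)$.
Adding cuts preserves fineness.
Since $c\,\mu([c,1])\le\Ex|U_X|$, every cell $I$ of an $N$-fine set satisfies
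\begin{equation}
\label{eq:area}
\mu(I)\,|I|\le d(X)/N^2.
\end{equation}

\begin{lemma}
\label{lem:cuts}
Every $2w$-bit pair has an $N$-fine set of $O(Nw)$ cuts, which can be found by scanning the outcomes in order of score, once from each end.
\end{lemma}

\begin{proof}
We treat the positive side.
Atoms of $\mu$ have mass at least $2^{-2w}$, and positive scores are at least $2^{-2w-1}$.
The cuts $2^{-j}(1+i/N)$ with $1\le j\le2w+1$ and $0\le i\le N$ ensure the first inequality in~\eqref{eq:fine}.
For the second, cut at the largest atom.
After cutting at an atom $c$, cut at the largest positive atom $a$ with $\mu([a,1])>(1+1/N)\mu([c,1])$, if there is one.
The tail mass grows geometrically, so this happens $O(Nw)$ times.
\end{proof}

We compress $X$ in one of two ways.
Both first combine outcomes of equal score, leave the atoms at cuts alone, and preserve the mass and the mean of $\mu$ within each cell.
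The first way, \emph{merging}, replaces each cell by a single atom.

\begin{lemma}
\label{lem:merge}
Let $X'$ arise from $X$ by merging along an $N$-fine set, and let $\lambda:=1-N^{-2}$.
Then $\rho(X')\ge\rho(X)$, and $d(X^\lambda\otimes F)\le d(X'\otimes F)\le d(X\otimes F)$ for every pair $F$.
\end{lemma}

\begin{proof}
The first and last inequalities follow from Jensen's inequality.
Write $U$ and $U'$ for the scores of $X$ and $X'$.
By~\eqref{eq:sum}, it remains to show $\Ex|\lambda U-y|\le\Ex|U'-y|$ for all $y$.
By symmetry, assume $y\ge0$.
As the means are zero, the inequality is equivalent to $\Ex(\lambda U-y)_+\le\Ex(U'-y)_+$.

Merging leaves $\Ex(U-y)_+$ unchanged unless $y$ lies in a cell $(a,c)$ of positive mass.
In that case it lowers this expectation by at most $\mu((a,c))(c-y)\le\mu([c,1])(c-y)/N$.
On the other hand, $(u-y)_+-(\lambda u-y)_+$ is always nonnegative, and for $u\ge c$ it equals
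\[
\min(u-y,\,u/N^2)\ge\min(c-y,\,c/N^2)\ge(c-y)/N.
\]
So scaling by $\lambda$ lowers the expectation at least as much as merging does.
\end{proof}

The next lemma shows that these losses do not add up over the factors of a product.

\begin{lemma}
\label{lem:noise}
Let $E=\bigotimes_iE_i$ and $L\ge1$ satisfy $d(E),\rho(E)\ge2^{-L}$.
Then, for $0\le\lambda\le1$,
\[
d\Big(\bigotimes_iE_i^\lambda\Big)\ge\big(1-O(L^2)(1-\lambda)\big)\,d(E).
\]
\end{lemma}

\begin{proof}
Let $U=(U_i)_i$ be independent scores of the $E_i$, and let $\Phi(u):=\frac12\big(\prod_i(1+u_i)-\prod_i(1-u_i)\big)$.
Then $d(\bigotimes_iE_i^\lambda)=\Ex|\Phi(\lambda U)|$.
Consider the polynomial
\[
g(\lambda):=\Ex\big[\operatorname{sign}(\Phi(U))\,\Phi(\lambda U)\big]=\sum_kg_k\lambda^k.
\]
It satisfies $g(1)=d(E)$ and $|g(\lambda)|\le d(\bigotimes_iE_i^\lambda)\le d(E)$ on $[0,1]$.
It suffices to show that $|g'|=O(L^2)d(E)$ there.

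By~\eqref{eq:rho}, $h:=\sum_i\Ex U_i^2\le2L$.
Distinct multilinear monomials in the $U_i$ are orthogonal, so $|g_k|\le\sqrt{h^k/k!}$, which is at most $4^{-k}$ once $k\ge16eh$.
Thus, for some $r=O(L)$, we have $\sum_{k>r}k|g_k|\le2^{-L}\le d(E)$.
The part of $g$ of degree at most $r$ is therefore bounded by $2d(E)$ on $[0,1]$.
Markov's inequality for polynomials bounds its derivative on $[0,1]$ by $2r^2\cdot2d(E)$.
Altogether, $|g'|\le(4r^2+1)d(E)$.
\end{proof}

The second way of compressing, \emph{resampling}, is unbiased.

\begin{lemma}
\label{lem:resample}
Given $X$ and a set of cuts, one can draw a pair $X'$ with at most two atoms per cell such that, for every pair $F$, the difference $\xi:=d(X'\otimes F)-d(X\otimes F)$ satisfies
\[
\Ex\xi=0\qquad\text{and}\qquad\Ex\xi^2\le\sum_{\text{cells }I}\big(\mu(I)\,|I|\,\Pr[-U_F\in I]\big)^2.
\]
\end{lemma}

\begin{proof}
Regard each outcome as the vector $(P(x),Q(x))$ with weight $1$.
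Treat the cells independently, and take the vectors of a cell one at a time.
Whenever three vectors have positive weight, consider all nonnegative weights on them that give the same weighted sum.
These form a segment, and at each endpoint some weight is zero.
Move to a random endpoint, with probabilities chosen to preserve the expected weights.
In the end, the restriction $\mu_I$ of $\mu$ to $I$ has become a random measure $\mu'_I$ on at most two points of $I$.
It has the same mass and mean as $\mu_I$, and $\Ex\mu_I'=\mu_I$.

Let $\Delta_I(y):=\int|u+y|\,d(\mu_I'-\mu_I)(u)$.
If $-y\notin I$, the integrand is affine on $I$, so $\Delta_I(y)=0$.
Otherwise $|\Delta_I(y)|\le\mu(I)|I|$.
By~\eqref{eq:sum}, $\xi=\sum_I\Ex_{U_F}\Delta_I(U_F)$.
The terms are independent and have mean zero, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It is enough to achieve relative error $O(\eps)$.
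We describe a common scheme, bound its error in the deterministic and randomized cases, and then count the resources.

\paragraph{Precision:}
Put $\gamma:=(\eps2^{-b}/(100n))^2$ and $w:=\lceil C\Lambda\rceil$ for a large constant $C$.
We will have $N\le\poly(\Lambda)/\eps$, and every pair that we round will have at most $|\Sigma|+O(Nw)$ outcomes.
To \emph{round} a distribution, raise each probability to the next positive multiple of $2^{-w}$ and subtract the excess from the largest one.
If $C$ is large enough, this keeps the distribution positive and moves it by at most $\gamma$ in TV distance.
Rounding one factor of a product of pairs then changes $d$ by at most $2\gamma$ and, by Cauchy--Schwarz, changes $\rho$ by at most $3\sqrt\gamma$.
We may also assume $n2^{-w}\le\gamma$ and $2^{-w}\le1/(16N)$.

Skip all coordinates whose two marginals agree, and answer $0$ if none remain.
Round the others, and call the resulting pairs $E_1,\dots,E_n$.
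Each has $d(E_i)\ge2^{-b-1}$, and it suffices to approximate $\delta:=d(\bigotimes_iE_i)$.
Alongside everything else, compute $\rho_0:=\prod_i\rho(E_i)$ to within $\eps/8$.
If the estimate is below $\eps/4$, then $1$ is a valid answer.
So we assume that $\rho_0\ge\eps/8$.

\paragraph{The scheme:}
Split the coordinates into consecutive blocks of length $B$, the last possibly shorter.
Form a binary tree that joins the coordinates of each block one by one from the left, and joins the blocks in a tree of logarithmic depth.
It has fewer than $2n$ nodes and $D=O(B+\log n)$ levels.

Visit the nodes in postorder.
At a leaf $v$, let $X_v$ be its input pair.
At a node $v$ with children $v'$ and $v''$, let $X_v:=Y_{v'}\otimes Y_{v''}$.
In both cases, compress $X_v$ along an $N$-fine set of $O(Nw)$ cuts and round the result to get $Y_v$.
The pairs $Y_v$ that await their parent are kept on a stack, which has height $O(\log n)$.
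The output is $d(Y_{\mathrm{root}})$.

\paragraph{Error of the deterministic algorithm:}
Here we merge along the cuts of Lemma~\ref{lem:cuts}, and we take
\begin{equation}
\label{eq:Ndet}
N=\Theta\big(\Lambda\sqrt{D/\eps}\big)
\end{equation}
with a large constant.
The output does not depend on the order in which the nodes are evaluated, so we analyze it level by level from the bottom.
At each stage the current pairs cover disjoint sets of coordinates, and we follow their product.
Merging does not decrease its $\rho$, which therefore stays above $\eps/8-6n\sqrt\gamma\ge\eps/16$.

Apply Lemma~\ref{lem:merge} to one factor at a time.
It shows that merging all the nodes of a level does not increase $d$, and decreases it by no more than scaling every score by $1-N^{-2}$ would.
As long as $d\ge\delta/2\ge2^{-b-2}$, Lemma~\ref{lem:noise} bounds the relative loss by $O(\Lambda^2/N^2)\le\eps/(2D)$.
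All roundings together contribute at most $4n\gamma\le\eps\delta/4$.
By induction over the levels, $d$ stays within $\eps\delta$ of $\delta$.

\paragraph{Error of the randomized algorithm:}
Here we resample, and we take
\begin{equation}
\label{eq:Nrand}
N=\Theta\big((D\Lambda/\eps^2)^{1/5}+(D\Lambda)^{1/4}\big)
\end{equation}
with a large constant.
When $X_v$ is about to be compressed, let $F_v$ be the product of the pairs left on the stack and the unread input pairs.
We add cuts that split the law of $-U_{F_v}$ evenly.
Call the cuts at $v$ \emph{good} if every cell $I$ of length greater than $4\gamma$ has $\Pr[-U_{F_v}\in I]\le1/N$.

\begin{claim}
\label{clm:look}
With one preliminary pass, $\tO(N)$ extra space, and $\tO(N+|\Sigma|)$ time per node, we can add $O(Nw)$ cuts at every node so that, with probability at least $9/10$, the cuts at all nodes are good.
\end{claim}

\begin{proof}
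Give each outcome of a $w$-bit pair a \emph{label}, namely a multiple of $2^{-w}$ within $2^{-w}$ of $\ln(P(x)/Q(x))$.
The label $\ell$ of an outcome of a product is the sum of the labels in its factors.
The score of that outcome is within $\gamma$ of $\tanh(\ell/2)$.
There are $2^{O(w)}$ possible labels, and hence $2^{O(w)}$ intervals of labels.
We carry out the following once for the first components of all pairs and once for the second components.

Let $K=\Theta(Nw)$, with a large constant.
In the preliminary pass, draw $K$ independent outcomes of the whole input product, and store only their labels.
In the main pass, generate the same outcomes again and subtract the label of each coordinate as it is read.
After coordinate $i$ we then hold an empirical version $\hat\nu_i$ of the law $\nu_i$ of the label of coordinates $i+1,\dots,n$.

To generate an outcome twice, we take its $nw$ random bits from Nisan's generator~\cite{Nis92}, with an independent seed for each outcome.
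With seeds of $O(w^2)$ bits, this generator fools read-once branching programs of width and length $2^{O(w)}$ with error $2^{-w}$, and each output bit is computable in time $\poly(w)$.
Such a program can test whether the label of a given suffix lies in a given interval $J$.
So if $\nu_i(J)\ge1/(4N)$, each outcome passes this test with probability at least $\frac34\nu_i(J)$.
By Chernoff and union bounds, with probability at least $99/100$,
\begin{equation}
\label{eq:dom}
\hat\nu_i(J)\ge\frac{\nu_i(J)}2-\frac1{8N}\qquad\text{for all $i$ and all intervals $J$.}
\end{equation}

Assume~\eqref{eq:dom}, and consider a node $v$ visited after exactly $i$ coordinates have been read.
Let $\sigma$ be the law of the label of the product of the stack.
Although $\sigma$ depends on the stored samples, \eqref{eq:dom} holds for all translates of $J$ at once, so it is preserved by convolution with $\sigma$.
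Thus $(\sigma*\nu_i)(J)>1/N$ implies $(\sigma*\hat\nu_i)(J)>3/(8N)$.
Draw $K$ labels from $\sigma*\hat\nu_i$ with fresh randomness.
Except with probability $1/(100n)$, they meet every such $J$.

For each drawn label $\ell$, compute a number $s$ within $\gamma$ of $-\tanh(\ell/2)$, and add those of the cuts $s\pm2\gamma$ that lie in $[-1,1]$.
A cell $I$ of length greater than $4\gamma$ is disjoint from all the intervals $[s-2\gamma,s+2\gamma]$.
Let $J$ be the interval of labels $\ell$ for which $-\tanh(\ell/2)$ is within $\gamma$ of a point of $I$.
Then $J$ contains no drawn label, so it has probability at most $1/N$ under each component of $F_v$, and hence under their average.
If $-U_{F_v}\in I$, then the label lies in $J$.
So the cuts are good.
The total failure probability is at most $2(1/100+2/100)<1/10$.
\end{proof}

Let $\delta_v$ be the TV distance of the product of the input pairs below $v$, and write $\|\cdot\|_2$ for the $L^2$ norm over the randomness of the algorithm.

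\begin{claim}
\label{clm:size}
For every node $v$, we have $\sum_u\delta_u^2=O(D\Lambda)\delta_v^2$, where $u$ ranges over the subtree of $v$.
Moreover, $\|d(X_v)\|_2\le2\delta_v$.
\end{claim}

\begin{proof}
Let $S$ be the sum of $\delta_u^2$ over one level of the subtree.
The nodes of a level cover disjoint sets of coordinates, so~\eqref{eq:rho} gives $S\le2\ln(1/\rho_0)=O(\Lambda)$.
Kontorovich~\cite[Theorem~1.1]{Kon25} proved that arbitrary pairs $G_j$ satisfy
\[
d\Big(\bigotimes_jG_j\Big)^2=\Omega\Big(\min\Big\{1,\sum_jd(G_j)^2\Big\}\Big).
\]
Hence $\min\{1,S\}=O(\delta_v^2)$, and so $S=O(\Lambda)\delta_v^2$.
Summing over the levels proves the first assertion.

We prove the second by induction on the tree.
Follow the TV distance of the product of the current pairs that lie below $v$, including the unread ones.
It starts at $\delta_v$ and ends at $d(X_v)$.
Resampling at a proper descendant $u$ changes it by an amount that has mean zero given the past.
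By Lemma~\ref{lem:resample} and~\eqref{eq:area}, this amount has conditional second moment at most $d(X_u)^2/N^4$, whether or not the cuts are good.
Martingale differences are orthogonal, and the roundings contribute at most $4n\gamma$.
Therefore, summing over the proper descendants $u$,
\[
\|d(X_v)-\delta_v\|_2\le\frac1{N^2}\Big(\sum_u4\delta_u^2\Big)^{1/2}+4n\gamma
\le O\Big(\frac{\sqrt{D\Lambda}}{N^2}\Big)\delta_v+4n\gamma\le\delta_v,
\]
by~\eqref{eq:Nrand} and $\delta_v\ge2^{-b-1}$.
\end{proof}

Now follow the product of all the current pairs.
Let $\xi_v$ be the change in $d(X_v\otimes F_v)$ caused by resampling $X_v$.
The output differs from $\delta+\sum_v\xi_v$ by at most $4n\gamma$.
Let $\xi_v^*$ equal $\xi_v$ if the cuts at $v$ are good, and $0$ otherwise.
Goodness is determined before the resampling at $v$, so the $\xi_v^*$ are martingale differences.
For good cuts, the cells of length greater than $4\gamma$ satisfy $\sum_I\Pr[-U_{F_v}\in I]^2\le1/N$.
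Lemma~\ref{lem:resample}, \eqref{eq:area}, and Claim~\ref{clm:size} then give
\[
\Big\|\sum_v\xi_v^*\Big\|_2^2\le\sum_v\Big(\frac{\|d(X_v)\|_2^2}{N^5}+16\gamma^2\Big)
\le O\Big(\frac{D\Lambda}{N^5}\Big)\delta^2+32n\gamma^2\le\frac{\eps^2\delta^2}{10}.
\]
By Chebyshev's inequality and Claim~\ref{clm:look}, the output is within $2\eps\delta$ of $\delta$ with probability at least $4/5$.

\paragraph{Time and space:}
The score is increasing in the likelihood ratio, and likelihood ratios multiply.
A heap can therefore list the outcomes of a product of pairs of sizes $k$ and $k'$ in order of score in time $\tO(kk')$ and space $\tO(k+k')$.
A constant number of such scans finds the cuts and performs the compression, without storing $X_v$.
All numbers have $O(w)$ bits.
In particular, the weights in Lemma~\ref{lem:resample} do, because they express an exact partial sum of the outcome vectors in terms of at most two of these vectors.
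The random choices can be simulated with $O(w)$ fair bits each, at a negligible cost in success probability.

Every $Y_v$ has $\tO(N)$ outcomes, and at a leaf it has at most $|\Sigma|$.
The total time is thus
\[
\tO\big(n|\Sigma|N+(\lceil n/B\rceil-1)N^2\big),
\]
and the space is $\tO(|\Sigma|+N)$.
For (a), take $B=\min\{n,\lceil\eps^{-1}\rceil\}$, so that~\eqref{eq:Ndet} gives $N=\tO(B^{1/2}\eps^{-1/2})$.
For (b), take $B=\min\{n,\lceil\eps^{-1/2}\rceil\}$, so that~\eqref{eq:Nrand} gives $N=\tO(B^{1/5}\eps^{-2/5})$.
In both cases either $B=n$ or $N=\tO(B)$, so the time is $\tO(n|\Sigma|N)$, as claimed.

For (c) and (d), take $B=1$.
The tree is built on the fly by joining subtrees of equal size, and joining the leftover subtrees at the end.
Then $D=O(\log n)$, and $N$ is $\tO(\eps^{-1/2})$ and $\tO(\eps^{-2/5})$, respectively.
\end{proof}

\section{Bibliographical Remarks}

The hardness of exact computation is due to~\cite{BGM23,BGM25}.
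For general product distributions, \cite{FGJW23} gave the first randomized approximation scheme, and \cite{ABG26} reduced its cost to $O(|\Sigma|n\eps^{-2})$ unit-cost arithmetic operations.
The deterministic scheme of~\cite{FLL24} runs in time $\tO(|\Sigma|n^2\eps^{-1})$, and the idea of alternating products with the merging of outcomes of similar likelihood ratio comes from there.
Random reweighting of outcomes, by Lewis-weight sampling, is applied to mixtures of products in~\cite{BCFM26}.
The score, the function $\Phi$, and the orthogonality estimate in Lemma~\ref{lem:noise} appear in~\cite{AKVZ26}, where they lead to a constant-factor formula for TV distance.
Exact tensorization of $f$-divergences is characterized in~\cite{CCY26}, and \cite{Kon25} determines what the marginal TV distances alone reveal.

Both of our exponents have precedents in one-dimensional problems.
Sketching the hinge loss on a line takes about $\eps^{-1/2}$ bits~\cite{ABL20}.
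The two-party problem of estimating $\Ex f(X,Y)$ is studied in~\cite{GMR25}, and to our recollection the exponent $2/5$ already occurs there for $f(x,y)=|x-y|$.
By~\eqref{eq:sum}, that problem corresponds to two coordinates over an unbounded alphabet, and we claim no novelty for that case.
The contributions here are the lower bounds for Bernoulli products, and algorithms that attain the same exponents for $n$ coordinates and relative error, with a space overhead of only $\poly(\Lambda)$.
In the streaming model of~\cite{GIM08}, by contrast, the stream consists of items that define two empirical distributions.

Several of our tools are standard.
Random reweighting that preserves moments within small cells goes back at least to~\cite{BL88}.
Trees of unbiased compressions are used for quantile summaries in~\cite{ACH13}, and regenerating randomness with Nisan's generator follows~\cite{Ind06}.

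{\small
\begin{thebibliography}{99}

\bibitem{ACH13}
P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi.
Mergeable summaries.
\emph{ACM Trans. Database Syst.}, 38(4), 2013.

\bibitem{ABG26}
K.~Anand, A.~Benford, and H.~Guo.
Linear time approximation of the TV distance between product distributions.
arXiv:2607.27088, 2026.

\bibitem{ABL20}
A.~Andoni, C.~Burns, Y.~Li, S.~Mahabadi, and D.~P. Woodruff.
Streaming complexity of SVMs.
arXiv:2007.03633, 2020.

\bibitem{AKVZ26}
A.~Avital, A.~Kontorovich, R.~Vershynin, and G.~Zou.
Total variation distance between product distributions: an analytic proxy.
arXiv:2609.21049, 2026.

\bibitem{BCFM26}
A.~Bhattacharyya, G.~Cormode, Y.~Fu, and K.~S. Meel.
Total variation distance estimation through domain reduction.
arXiv:2609.18707, 2026.

\bibitem{BGM23}
A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran.
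On approximating total variation distance.
In \emph{IJCAI}, pages 3479--3487, 2023.

\bibitem{BGM25}
A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran.
Total variation distance for product distributions is $\#\mathsf{P}$-complete.
\emph{Inf. Process. Lett.}, 189:106560, 2025. arXiv:2405.08255.

\bibitem{BL88}
J.~Bourgain and J.~Lindenstrauss.
Distribution of points on spheres and approximation by zonotopes.
\emph{Israel J. Math.}, 64:25--31, 1988.

\bibitem{CR12}
A.~Chakrabarti and O.~Regev.
An optimal lower bound on the communication complexity of Gap-Hamming-Distance.
\emph{SIAM J. Comput.}, 41(5):1299--1317, 2012.

\bibitem{CCY26}
R.~Cruz, F.~P. Calmon, and Q.~Yu.
A complete characterization of tensorizable $f$-divergences.
arXiv:2608.28556, 2026.

\bibitem{FGJW23}
W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang.
A simple polynomial-time approximation algorithm for the total variation distance between two product distributions.
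\emph{TheoretiCS}, 2, 2023.

\bibitem{FLL24}
W.~Feng, L.~Liu, and T.~Liu.
On deterministically approximating total variation distance.
In \emph{SODA}, pages 1766--1791, 2024.

\bibitem{GMR25}
P.~Gopalan, R.~Meka, P.~Raghavendra, M.~Singhal, and A.~Wigderson.
The communication complexity of distributed estimation.
Preprint, 2025.

\bibitem{GIM08}
S.~Guha, P.~Indyk, and A.~McGregor.
Sketching information divergences.
\emph{Machine Learning}, 72:5--19, 2008.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.}, 63(4):512--530, 2001.

\bibitem{Ind06}
P.~Indyk.
Stable distributions, pseudorandom generators, embeddings, and data stream computation.
\emph{J. ACM}, 53(3):307--323, 2006.

\bibitem{Kon25}
A.~Kontorovich.
On the tensorization of the variational distance.
\emph{Electron. Commun. Probab.}, 30, Paper No.~32, 2025.

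\bibitem{KNR99}
I.~Kremer, N.~Nisan, and D.~Ron.
On randomized one-round communication complexity.
\emph{Comput. Complexity}, 8(1):21--49, 1999.

\bibitem{Nis92}
N.~Nisan.
Pseudorandom generators for space-bounded computation.
\emph{Combinatorica}, 12(4):449--461, 1992.

\end{thebibliography}
}

\end{document}
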